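\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dual}{\Delta_X}
\newcommand{\tth}[1]{\hat\theta^{(#1)}}
\newcommand{\tbe}[1]{\hat\beta^{(#1)}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Safe rules for the whole Lasso path at a near-optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

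\begin{abstract}
Safe rules discard variables that provably vanish in a Lasso solution. Fercoq,
Gramfort and Salmon showed that, for a fixed tuning parameter, their GAP SAFE
spheres converge and identify the equicorrelation set in finite time. In this
paper, we determine how fast safe regions can converge for all tuning parameters
simultaneously, time being measured in products with the design matrix or its
transpose. For $p$ features and a fixed range of parameters, we obtain GAP SAFE
spheres of radius $r$ along the entire path with $O(r^{-4/3}\log^{2/3}p)$
products, whereas an optimal grid and an accelerated solver give
$O(r^{-2}\log^{1/2}p)$. On a grid of $T\le 1/r$ parameters the cost grows as
$T^{2/3}$ instead of $T$. Our rule is randomized, but it is safe for every outcome
of the randomness. We also prove lower bounds, valid for randomized rules and
regions of any shape, that match these costs up to the factor $\log^{2/3}p$.
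\end{abstract}

\section{Introduction}

The Lasso \citep{Tib96} is a standard estimator in high dimensional regression.
It is rarely computed once: its tuning parameter $\lambda$ is chosen from the
data, so solutions are needed over a grid or a whole interval. Safe rules,
introduced by \citet{ElG12}, reduce the size of these problems. They enclose the
dual solution in a \emph{safe region}, and discard the features whose dual
constraint is slack throughout that region.

\citet{FGS15} proved that a sphere whose radius is given by the duality gap is
safe. They also proved that safe regions whose diameters tend to zero identify the
equicorrelation set after finitely many steps. That theorem concerns one value of
$\lambda$ and does not bound the number of steps. It has been developed in two
directions.

\begin{itemize}
\item One line of work looks for smaller regions. The dynamic Sasvi region
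\citep{YY21}, the H\"older dome \citep{Tran22} and the RYU ball \citep{Tran23} all
lie in the GAP SAFE sphere built on the same primal-dual pair, and dual
extrapolation \citep{Mas18} improves the pair itself.
\item Another line is quantitative. \citet{NFS20} convert the convergence rate of
a solver into an identification time for one $\lambda$. For paths, \citet{MY12},
\citet{Gie12} and \citet{Ndi19} show that $O(\epsilon^{-1/2})$ grid points are
enough for a gap $\epsilon$, that is, $O(1/r)$ points for a radius $r$. An
accelerated primal-dual solver \citep{Nes05,Tse08} spends $O(\sqrt{\log p}/r)$
matrix-vector products on each. The total, of order $r^{-2}$, is the best
guarantee we know of for a whole path that involves neither a condition number nor
a power of the dimensions.
\end{itemize}

Recent work shows that acceleration can be beaten on a single problem. Matrix games
over a simplex can be solved to accuracy $\epsilon$ with
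$\tilde O(\epsilon^{-2/3})$ products \citep{KOS26}, and this exponent is optimal
\citep{KS24,WF26}. The rate $1/k^3$ is attainable over the $\ell_1$ ball in terms
of the Euclidean smoothness constant \citep{Ouy26,MR26}. For a single $\lambda$ our
bounds reduce to the same exponent $2/3$, and we claim no novelty for that case.
Our subject is the cost of the path, which turns out to be polynomially smaller
than the size of the grid times the cost of one problem.

Our contributions are 1) a rule producing GAP SAFE spheres of radius $r$ for all
$\lambda$ at once with about $r^{-4/3}$ products, which gives a uniform and
quantitative identification theorem, and 2) a proof that no rule does better, up to
a factor $\log^{2/3}p$. The two bounds agree jointly in the radius, the number of
grid points and the smallest tuning parameter (see Table~\ref{tab:review}).

Section~\ref{sec:safe} recalls sphere tests and defines the cost of a rule.
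Section~\ref{sec:new} states the identification theorem, builds the rule, and then
gives the lower bound. Two proofs are deferred to the Appendix.

\begin{table}[t]\centering\small
\def\arraystretch{1.4}
\begin{tabular}{|l|c|c|}
\hline
Strategy & $T\le\kappa/r$ parameters & Whole path\\ \hline
Grid and accelerated solver & $L^{1/2}\,T\kappa^2/r$ & $L^{1/2}\kappa^3r^{-2}$\\ \hline
Grid size times worst-case cost of one $\lambda$, at best & $T(\kappa^2/r)^{2/3}$ & $\kappa^{7/3}r^{-5/3}$\\ \hline
Proposed rule (Theorem~\ref{th:upper}) & $L^{2/3}(T\kappa^2/r)^{2/3}$ & $L^{2/3}\kappa^2r^{-4/3}$\\ \hline
Lower bound for any rule (Theorem~\ref{th:lower}) & $(T\kappa^2/r)^{2/3}$ & $\kappa^2r^{-4/3}$\\ \hline
\end{tabular}
\caption{Number of products, up to constants, for safe spheres of radius $r$. Here
$L=2+\log p$ and $\kappa=\|y\|/\lambda_{\min}$.}
\label{tab:review}
\end{table}

\subsection{Model and notation}

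We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm and
$\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. The
observation is a nonzero $y\in\R^n$. The design $X=[x_1,\dots,x_p]\in\R^{n\times p}$
is \emph{admissible} if $\|x_j\|\le1$ for all $j$. Nothing else is assumed on $X$.
For $\lambda>0$, the primal and dual Lasso objectives are
\[
P_\lambda(\beta)=\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1,\qquad
D_\lambda(\theta)=\tfrac12\|y\|^2-\tfrac{\lambda^2}{2}\|\theta-y/\lambda\|^2,
\]
and the dual feasible set is $\dual=\{\theta:\|X^\top\theta\|_\infty\le1\}$. We
denote by $\tbe\lambda$ any primal solution and by
$\tth\lambda=\Pi_{\dual}(y/\lambda)$ the dual solution.

The tuning parameters form a nonempty set $\Lambda\subset[\lambda_{\min},\infty)$,
finite or not. We put
\[
s_\lambda=\|y\|/\lambda,\qquad \kappa=\|y\|/\lambda_{\min},\qquad L=2+\log p .
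\]
We assume $\kappa\ge1$, since otherwise every solution is zero. All constants
hidden in $O(\cdot)$ are universal.

\subsection{A detour through KKT and scaling}

The optimality conditions read
\begin{equation}\label{eq:kkt}
y=X\tbe\lambda+\lambda\tth\lambda,\qquad
X^\top\tth\lambda\in\partial\|\cdot\|_1(\tbe\lambda).
\end{equation}
We call $1-|x_j^\top\tth\lambda|$ the \emph{margin} of feature $j$ at $\lambda$.
The features of margin zero form the equicorrelation set $\mathcal E_\lambda$, which
contains the support of every solution.

It is convenient to set $w=y/\lambda$ and $b=\beta/\lambda$. Then
$P_\lambda(\beta)=\lambda^2F_\lambda(b)$, where
\[
F_\lambda(b)=\tfrac12\|w-Xb\|^2+\|b\|_1 .
\]
For $\theta\in\dual$ define
$r_\lambda(\beta,\theta)=\lambda^{-1}\sqrt{2(P_\lambda(\beta)-D_\lambda(\theta))}$.
Expanding the squares gives
\begin{equation}\label{eq:radius}
r_\lambda(\lambda b,\theta)^2=\|w-Xb-\theta\|^2+2\big(\|b\|_1-\theta^\top Xb\big).
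\end{equation}
The last term is nonnegative and does not depend on $\lambda$.

\section{Safe rules}\label{sec:safe}

\subsection{Sphere tests}

\citet[Theorem~2 and Proposition~1]{FGS15} proved that, for all
$(\beta,\theta)\in\R^p\times\dual$,
\begin{equation}\label{eq:gapsafe}
\|\tth\lambda-\theta\|\le r_\lambda(\beta,\theta).
\end{equation}
This ball is the GAP SAFE sphere. Using the bound $\|x_j\|\le1$, the associated
test keeps the features in
\[
A^{(\lambda)}(\beta,\theta)=\{j\in[p]:|x_j^\top\theta|+r_\lambda(\beta,\theta)\ge1\}.
\]
By \eqref{eq:gapsafe} and the triangle inequality,
\begin{equation}\label{eq:sandwich}
\mathcal E_\lambda\subset A^{(\lambda)}(\beta,\theta)\subset
\{j:1-|x_j^\top\tth\lambda|\le2r_\lambda(\beta,\theta)\}.
\end{equation}
The usual center is the best feasible multiple of the residual,
\begin{equation}\label{eq:center}
\theta=\Pi_{\dual\cap\Span(y-X\beta)}(y/\lambda),
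\end{equation}
and we shall not need any other.

\subsection{The cost of a rule}

\begin{definition}
A \emph{rule with $k$ products} is a possibly randomized procedure that is given
$n,p,y,\Lambda$, and learns about $X$ only through at most $k$ adaptively chosen
products $z\mapsto Xz$ or $u\mapsto X^\top u$. It then returns, for each
$\lambda\in\Lambda$, a region or a set of discarded features. The rule is
\emph{safe} if, for every admissible $X$ and every outcome of its randomness, each
region contains $\tth\lambda$ and each discarded feature vanishes in all solutions
at $\lambda$.
\end{definition}

\begin{remark}\label{rem:model}
This is the two-sided oracle model of \citet{KS24}. It covers proximal gradient and
primal-dual solvers, and is natural when $X$ is an implicit operator. Reading one
column costs one product. Computations that do not involve $X$ are exact and are not
counted, so our results concern access to the data rather than running time. Since
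$\min(n,p)$ products reveal $X$, the regime of interest is that of large $n$ and $p$.
\end{remark}

\section{New contributions on safe rules}\label{sec:new}

\subsection{Support discovery along the whole path}

The margin of a feature tends to zero as $\lambda$ approaches a value at which that
feature joins $\mathcal E_\lambda$. Spheres of a given positive radius therefore
cannot identify $\mathcal E_\lambda$ exactly near such a value. The appropriate
uniform statement is that, at every $\lambda$, all features with a large enough
margin are discarded.

\begin{theorem}\label{th:upper}
Let $X$ be admissible, $0<r\le\kappa$ and $N=\min(|\Lambda|,\kappa/r)$.
Algorithm~\ref{alg:main} uses
\[
O\Big(\big(LN\kappa^2/r\big)^{2/3}\Big)
\]
products and determines, for every $\lambda\in\Lambda$, a pair
$(\beta_\lambda,\theta_\lambda)\in\R^p\times\dual$, its radius, and the set
$A^{(\lambda)}(\beta_\lambda,\theta_\lambda)$. The rule is safe. With probability at
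least $1-1/(3p)$, simultaneously for all $\lambda\in\Lambda$,
\[
r_\lambda(\beta_\lambda,\theta_\lambda)\le r
\quad\text{and}\quad
\mathcal E_\lambda\subset A^{(\lambda)}(\beta_\lambda,\theta_\lambda)
\subset\{j:|x_j^\top\tth\lambda|\ge1-2r\}.
\]
In particular, the whole path $\Lambda=[\lambda_{\min},\infty)$ costs
$O(L^{2/3}\kappa^2r^{-4/3})$ products.
\end{theorem}

The proof occupies Sections~\ref{sec:sketch} and~\ref{sec:seq}. We first deduce the
quantitative form of finite identification.

\begin{corollary}
Let $|\Lambda|=T$, and suppose that all nonzero margins on this grid are at least
$\delta\in(0,1]$. A safe rule that does not know $\delta$ identifies the $T$
equicorrelation sets after an expected number
$O\big((L\min(T,\kappa/\delta)\,\kappa^2/\delta)^{2/3}\big)$ of products.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:upper} with $r=\kappa,\kappa/2,\kappa/4,\dots$, and repeat
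each run until the computed radii are at most $r$. This takes at most $3/2$ trials
per value on average. The cost bounds grow geometrically, and identification holds
as soon as $r<\delta/2$.
\end{proof}

\subsection{GAP SAFE regions: leveraging a shared sketch}\label{sec:sketch}

We spend a fixed share of the budget on a random sketch of $X$, which does not
depend on $\lambda$, and use it as a preconditioner for every tuning parameter.
Sketches are well known as preconditioners for constrained least squares
\citep{PW16}, and have been shared along the ridge path \citep{WP23}. Low rank
models are also reused across subproblems by \citet{KOS26}. Our sketch may be far
smaller than the rank of $X$, or than the support of the solutions. It is only
required to be accurate up to an additive $\ell_1$ error.

\begin{proposition}\label{prop:sketch}
There is a universal constant $C_0$ such that the following holds. Let
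$S\in\R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, $B=SX$ and
$\gamma=C_0\sqrt{L/m}$. With probability at least $1-1/(3p)$,
\begin{equation}\label{eq:sketch}
\big|\,\|Bd\|-\|Xd\|\,\big|\le\gamma\|d\|_1\qquad\text{for all }d\in\R^p.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal T$ be a symmetric subset of the unit ball of $\R^n$ and let $g$ be a
standard Gaussian vector. The matrix deviation inequality
(\citealp{Lia17}; \citealp[Section~9.1]{Ver18}) states that, with probability at least
$1-2e^{-t^2}$,
\[
\sup_{v\in\mathcal T}\big|\|Sv\|-\|v\|\big|\le
\frac{C}{\sqrt m}\Big(\E\sup_{v\in\mathcal T}g^\top v+t\Big),
\]
with $C$ universal. Take $\mathcal T=\{Xd:\|d\|_1\le1\}$ and $t=\sqrt L$. The
expectation equals $\E\max_j|g^\top x_j|\le\sqrt{2\log(2p)}$, and
$2e^{-L}\le1/(3p)$. Conclude by homogeneity.
\end{proof}

Forming $B$ takes $m$ products. Put $\Gamma=\gamma\sqrt L$. The next statement is the
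accelerated method of \citet{Nes05} and \citet{Tse08}, run in a geometry built on $B$.

\begin{proposition}\label{prop:acc}
Let $\Phi(b)=\frac12\|w-Xb\|^2+h(b)$, where $h:\R^p\to\R$ is known, convex and
coercive. For $b\in\R^p$ and real $t\ge1$, one can compute with
$2\lceil t\rceil+2$ products a point $b^+=\Acc(\Phi,b,t)$ with $\Phi(b^+)\le\Phi(b)$.
If \eqref{eq:sketch} holds, then for every minimizer $b^*$ of $\Phi$,
\begin{equation}\label{eq:acc}
\Phi(b^+)-\Phi(b^*)\le
\frac{16\,\big(\Phi(b)-\Phi(b^*)\big)+36\,\Gamma^2\|b-b^*\|_1^2}{t^2}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:acc}.
\end{proof}

Restarts remove the first term of \eqref{eq:acc} and give a small primal error. This
does not yet give a small sphere, because the gap of the rescaled residual may be
as large as the square root of the primal error. We therefore add a second stage,
which makes the residual almost feasible. It adapts to the $\ell_1$ norm the
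accumulating regularization used by \citet{AZ18} and \citet{LOZ23} to make gradients
small.

\begin{algorithm}[t]
\caption{GAP SAFE spheres for a set of tuning parameters}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $y$, $\Lambda$, $\kappa$, $r$
\STATE $m=\lceil(LN\kappa^2/r)^{2/3}\rceil$, \ $I=\lceil\log_2(8\kappa/r)\rceil$, \
$\epsilon=4^{-I}$, \ $J=\lceil\log_{16}(2\kappa^2/\epsilon)\rceil$
\STATE Draw $S$, form $B=SX$, and set $\Gamma=C_0L/\sqrt m$
\STATE Choose a maximal $\Lambda'\subset\Lambda$ whose values $s_\lambda$ are more
than $r/2$ apart
\FOR{$\lambda\in\Lambda'$}
\STATE $b\leftarrow0$
\FOR{$i=0,\dots,I-1$}
\STATE $b\leftarrow\Acc(F_\lambda,\,b,\,8+12\cdot2^i\,\Gamma\kappa)$
\hfill(first stage)
\ENDFOR
\STATE $b_0\leftarrow b$, \ $\Phi_0\leftarrow F_\lambda$
\FOR{$i=0,\dots,J-1$}
\STATE $\nu_i\leftarrow4^i\epsilon/(16\kappa^2)$, \
$\Phi_{i+1}\leftarrow\Phi_i+\nu_i\|\cdot-b_i\|_1^2$
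\STATE $b_{i+1}\leftarrow\Acc(\Phi_{i+1},\,b_i,\,16+24\,\Gamma/\sqrt{\nu_i})$
\hfill(second stage)
\ENDFOR
\STATE $\beta_\lambda\leftarrow\lambda b_J$, and compute $\theta_\lambda$ by
\eqref{eq:center}
\ENDFOR
\STATE \textbf{Output:} for $\lambda\in\Lambda$, the pair
$\big((\lambda/\lambda')\beta_{\lambda'},\theta_{\lambda'}\big)$, where
$\lambda'\in\Lambda'$ minimizes $|s_\lambda-s_{\lambda'}|$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:one}
For each $\lambda\in\Lambda'$, Algorithm~\ref{alg:main} spends
$O(\log(2\kappa^2/r)+\Gamma\kappa^2/r)$ products. If \eqref{eq:sketch} holds, then
$r_\lambda(\beta_\lambda,\theta_\lambda)\le r/2$.
\end{proposition}

\begin{proof}
We have $1/\sqrt{\nu_i}=4\kappa2^{I-i}$ and $2^I\le16\kappa/r$. Summing two geometric
series, the cost is $O(I+J+\Gamma\kappa^2/r)$. Both $I$ and $J$ are
$O(\log(2\kappa^2/r))$. Now assume \eqref{eq:sketch} and write $F=F_\lambda$.

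\emph{First stage.} Every iterate, and every minimizer of $F$, satisfies
$\|b\|_1\le F(b)\le F(0)\le\kappa^2/2$. The $\ell_1$ distance in \eqref{eq:acc} is
thus at most $\kappa^2$. Suppose that $F(b)-\min F\le4^{-i}\kappa^2$ before step $i$,
as is the case for $i=0$. The numerator in \eqref{eq:acc} is then at most
$4^{-i}\kappa^2(16+36\cdot4^i\Gamma^2\kappa^2)$, while
$t^2\ge4(16+36\cdot4^i\Gamma^2\kappa^2)$. By induction,
\begin{equation}\label{eq:stage1}
F(b_0)-\min F\le\epsilon\kappa^2 .
\end{equation}

\emph{Second stage.} The values $\Phi_i(b_i)$ are nonincreasing, since
$\Phi_{i+1}(b_{i+1})\le\Phi_{i+1}(b_i)=\Phi_i(b_i)$. If $b^*$ minimizes $\Phi_l$ and
$i<l$, it follows that
\begin{equation}\label{eq:chain}
\min\Phi_i+\nu_i\|b^*-b_i\|_1^2\le\Phi_l(b^*)\le\Phi_l(b_l)\le\Phi_i(b_i).
\end{equation}
We claim that $\Phi_i(b_i)-\min\Phi_i\le E_i:=16^{-i}\epsilon\kappa^2$. For $i=0$
this is \eqref{eq:stage1}. If it holds at $i$, then
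$\Phi_{i+1}(b_i)-\min\Phi_{i+1}\le E_i$, and \eqref{eq:chain} gives
$\|b^*-b_i\|_1^2\le E_i/\nu_i$ for a minimizer $b^*$ of $\Phi_{i+1}$. As
$t^2\ge16(16+36\Gamma^2/\nu_i)$, inequality \eqref{eq:acc} gives the claim at $i+1$.

From now on, $b^*$ minimizes $\Phi_J$ and $\rho^*=w-Xb^*$. By \eqref{eq:chain}, any
subgradient of $\nu_i\|\cdot-b_i\|_1^2$ at $b^*$ has $\ell_\infty$ norm at most
$2\nu_i\|b^*-b_i\|_1\le2\sqrt{\nu_iE_i}=2^{-i-1}\epsilon$. Optimality of $b^*$
therefore yields
\begin{equation}\label{eq:almost}
X^\top\rho^*=\xi+g,\qquad\xi\in\partial\|\cdot\|_1(b^*),\qquad\|g\|_\infty\le\epsilon .
\end{equation}

\emph{The radius.} By \eqref{eq:almost},
$(\rho^*)^\top Xb^*\ge(1-\epsilon)\|b^*\|_1\ge0$. Since $\rho^*+Xb^*=w$, both
$\|\rho^*\|$ and $\|Xb^*\|$ are at most $\kappa$. Moreover
$\|b^*\|_1\le\Phi_J(b^*)\le F(b_0)\le\kappa^2/2$. Let $\rho=w-Xb_J$. Optimality of
$b^*$ also gives $\frac12\|X(b_J-b^*)\|^2\le\Phi_J(b_J)-\Phi_J(b^*)$, so that
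$\|\rho-\rho^*\|\le\sqrt{2E_J}\le\epsilon$. Hence $\theta=\rho/(1+2\epsilon)$ belongs
to $\dual$, and $\|\rho^*-\theta\|\le\epsilon+2\epsilon\kappa\le3\epsilon\kappa$. By
\eqref{eq:radius},
\[
r_\lambda(\lambda b^*,\theta)^2\le9\epsilon^2\kappa^2
+2\big(\epsilon\|b^*\|_1+3\epsilon\kappa\|Xb^*\|\big)
\le9\epsilon^2\kappa^2+7\epsilon\kappa^2 .
\]
We have $F(b_J)\le\Phi_J(b_J)\le F(b_0)\le F(b^*)+\epsilon\kappa^2$, so replacing
$b^*$ by $b_J$ adds at most $2\epsilon\kappa^2$ to the squared radius. Replacing
$\theta$ by $\theta_\lambda$, the best feasible multiple of $\rho$, cannot increase
it. As $\epsilon\le1/64$, we obtain
$r_\lambda(\beta_\lambda,\theta_\lambda)^2\le16\epsilon\kappa^2\le r^2/4$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:sketch} always holds with $B=0$ and $\gamma=1$. With this choice,
Proposition~\ref{prop:one} returns the accelerated cost $O(\sqrt L\kappa^2/r)$ per
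parameter. A sketch with $m$ rows divides the leading term by about $\sqrt{m/L}$, and
is paid for only once.
\end{remark}

\subsection{GAP SAFE rules: from a grid to the path}\label{sec:seq}

It remains to cover the parameters outside $\Lambda'$. The next bound is a variant of
the sequential estimates of \citet{Wang13} and \citet[Proposition~3]{FGS15}, in which
the primal point is rescaled together with $\lambda$.

\begin{proposition}\label{prop:seq}
For $b\in\R^p$, $\theta\in\dual$ and $\lambda,\lambda'>0$,
\[
r_\lambda(\lambda b,\theta)\le r_{\lambda'}(\lambda'b,\theta)+|s_\lambda-s_{\lambda'}|.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:radius}, $r_\lambda(\lambda b,\theta)$ is the Euclidean norm of
$\big(y/\lambda-Xb-\theta,\sqrt{2(\|b\|_1-\theta^\top Xb)}\big)\in\R^{n+1}$. Apply the
triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The centers \eqref{eq:center} are computed from exact products with $X$, so they are
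feasible whatever $S$ is. The rule is safe by \eqref{eq:gapsafe}. The vectors
$X\beta_{\lambda'}$ and $X^\top\theta_{\lambda'}$, for $\lambda'\in\Lambda'$,
determine all radii and all tests without further products.

By maximality of $\Lambda'$, each $s_\lambda$ is within $r/2$ of some $s_{\lambda'}$.
On the event \eqref{eq:sketch}, Propositions~\ref{prop:one} and~\ref{prop:seq} bound
all radii by $r$, and \eqref{eq:sandwich} gives the inclusions.

Put $\Omega=\kappa^2/r$. Since $|\Lambda'|\le\min(|\Lambda|,1+2\kappa/r)\le3N$, the
number of products is
\[
m+O\big(N\log(2\Omega)+LN\Omega/\sqrt m\big).
\]
The first and last terms are $O((LN\Omega)^{2/3})$. Since $1\le N\le\Omega$, we also
have $N\log(2\Omega)\le N^{2/3}\Omega^{1/3}\log(2\Omega)=O((N\Omega)^{2/3})$.
\end{proof}

\subsection{No safe region converges much faster}

We now show that Theorem~\ref{th:upper} cannot be improved by more than a factor
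$L^{2/3}$, whatever the solver and the shape of the regions. The same holds for safe
rules that discard features without building a region.

\begin{theorem}\label{th:lower}
There is a universal $c>0$ with the following property. Let $\kappa\ge9$ and
$0<r\le c\kappa$. Suppose that $\Lambda$ contains $\lambda_1,\dots,\lambda_N$ whose
values $s_{\lambda_i}$ lie in $[3\kappa/4,\kappa]$ and are at least $800r$ apart. Put
$k_*=(N\kappa^2/r)^{2/3}$, and let $n\ge k_*$, $p\ge Nk_*$ and $k\le ck_*$.
\begin{enumerate}
\item[(a)] For every rule with $k$ products that returns points
$\theta_1,\dots,\theta_N$, there is an admissible $X$ for which
$\max_i\|\theta_i-\tth{\lambda_i}\|>r$ with probability at least $0.9$.
\item[(b)] Assume also that $r\le c$. For every safe rule with $k$ products that
discards features, there is an admissible $X$ for which, with probability at least
$0.9$, the rule keeps at some $\lambda_i$ a feature whose margin at $\lambda_i$ is at
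least $r/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
The path of the hard design visits $N$ blocks of columns, one for each $\lambda_i$. In
block $i$, the dual solution encodes the projection of a fixed vector onto the left
kernel of a Gaussian matrix shared by all blocks. These projections are close to
orthogonal, and one product reveals only a small fraction of the kernel. The complete
proof is in Appendices~\ref{app:kernel} and~\ref{app:lower}.
\end{proof}

\begin{remark}
Picking a point in each region shows that (a) excludes safe regions of diameter $r$.
For the whole path, one may take $N=1+\lfloor\kappa/(3200r)\rfloor$, and $k_*$ is of
order $\kappa^2r^{-4/3}$. For a geometric grid of $T$ points that ends at
$\lambda_{\min}$ and has a fixed ratio between its endpoints, one may take $N$ of order
$\min(T,\kappa/r)$, with a constant depending on that ratio. Both cases match
Theorem~\ref{th:upper} up to $L^{2/3}$. The case $N=1$ gives the second line of
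Table~\ref{tab:review}.
\end{remark}

\section{Conclusion}

We have replaced finite identification at one tuning parameter by a rate that holds
uniformly over the Lasso path. In high dimension, safe spheres of radius $r$ cost
$(\min(T,\kappa/r)\,\kappa^2/r)^{2/3}$ products for $T$ parameters and
$\kappa^2r^{-4/3}$ products for all of them, in the worst case and up to a factor
$\log^{2/3}p$. The original GAP SAFE sphere attains this rate once it is fed with
suitable primal points. We have not closed the logarithmic gap, and we do not know
whether a deterministic rule can reach the exponent $4/3$. Our rule also solves
auxiliary convex problems involving the sketch, and we have not studied its running time
or its practical performance.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2018)]{AZ18} Z.~Allen-Zhu. How to make the gradients small
stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
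\bibitem[Ball et~al.(1994)]{BCL94} K.~Ball, E.~Carlen and E.~Lieb. Sharp uniform
convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115, 1994.
\bibitem[Braverman et~al.(2020)]{BHSW20} M.~Braverman, E.~Hazan, M.~Simchowitz and
B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem[Davidson and Szarek(2001)]{DS01} K.~Davidson and S.~Szarek. Local operator
theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach
Spaces}, vol.~1, 2001.
\bibitem[El~Ghaoui et~al.(2012)]{ElG12} L.~El~Ghaoui, V.~Viallon and T.~Rabbani. Safe
feature elimination in sparse supervised learning. \emph{Pacific J. Optim.}, 8, 2012.
\bibitem[Fercoq et~al.(2015)]{FGS15} O.~Fercoq, A.~Gramfort and J.~Salmon. Mind the
duality gap: safer rules for the Lasso. \emph{ICML}, 2015. arXiv:1505.03410.
\bibitem[Giesen et~al.(2012)]{Gie12} J.~Giesen, J.~M\"uller, S.~Laue and S.~Swiercy.
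Approximating concavely parameterized optimization problems. \emph{NeurIPS}, 2012.
\bibitem[Karmarkar et~al.(2026)]{KOS26} I.~Karmarkar, L.~O'Carroll and A.~Sidford.
Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
\bibitem[Kornowski and Shamir(2024)]{KS24} G.~Kornowski and O.~Shamir. The oracle
complexity of simplex-based matrix games. arXiv:2412.06990.
\bibitem[Lan et~al.(2023)]{LOZ23} G.~Lan, Y.~Ouyang and Z.~Zhang. Optimal and
parameter-free gradient minimization methods for convex and nonconvex optimization.
Preprint, 2023.
\bibitem[Liaw et~al.(2017)]{Lia17} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A
simple tool for bounding the deviation of random matrices on geometric sets.
\emph{Geometric Aspects of Functional Analysis}, 2017.
\bibitem[Mairal and Yu(2012)]{MY12} J.~Mairal and B.~Yu. Complexity analysis of the
Lasso regularization path. \emph{ICML}, 2012.
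\bibitem[Mart\'inez-Rubio et~al.(2026)]{MR26} D.~Mart\'inez-Rubio, B.~Bullins,
C.~Guzm\'an and M.~Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual
convex first-order oracle optimization. arXiv:2609.21880.
\bibitem[Massias et~al.(2018)]{Mas18} M.~Massias, A.~Gramfort and J.~Salmon. Celer: a
fast solver for the Lasso with dual extrapolation. \emph{ICML}, 2018.
\bibitem[Ndiaye et~al.(2019)]{Ndi19} E.~Ndiaye, T.~Le, O.~Fercoq, J.~Salmon and
I.~Takeuchi. Safe grid search with optimal complexity. \emph{ICML}, 2019.
\bibitem[Ndiaye et~al.(2020)]{NFS20} E.~Ndiaye, O.~Fercoq and J.~Salmon. Screening rules
and its complexity for active set identification. arXiv:2009.02709.
\bibitem[Nemirovski and Yudin(1983)]{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem
Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(2005)]{Nes05} Y.~Nesterov. Smooth minimization of non-smooth
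functions. \emph{Math. Program.}, 103, 2005.
\bibitem[Ouyang(2026)]{Ouy26} Y.~Ouyang. An $O(1/T^3)$ algorithm for minimizing convex
quadratic functions over the $L_1$ ball. arXiv:2609.10314.
\bibitem[Pilanci and Wainwright(2016)]{PW16} M.~Pilanci and M.~Wainwright. Iterative
Hessian sketch: fast and accurate solution approximation for constrained least-squares.
\emph{JMLR}, 17, 2016.
\bibitem[Tibshirani(1996)]{Tib96} R.~Tibshirani. Regression shrinkage and selection via
the lasso. \emph{JRSS B}, 58, 1996.
\bibitem[Tran et~al.(2022)]{Tran22} T.-L.~Tran, C.~Elvira, H.-P.~Dang and C.~Herzet.
Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces.
arXiv:2203.00987.
\bibitem[Tran et~al.(2023)]{Tran23} T.-L.~Tran, C.~Elvira, H.-P.~Dang and C.~Herzet. One
to beat them all: ``RYU'', a unifying framework for the construction of safe balls.
arXiv:2312.00640.
\bibitem[Tseng(2008)]{Tse08} P.~Tseng. On accelerated proximal gradient methods for
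convex-concave optimization. Manuscript, 2008.
\bibitem[Vershynin(2018)]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.
\bibitem[Wang et~al.(2013)]{Wang13} J.~Wang, J.~Zhou, P.~Wonka and J.~Ye. Lasso
screening rules via dual polytope projection. \emph{NeurIPS}, 2013.
\bibitem[Wang and Pilanci(2023)]{WP23} Y.~Wang and M.~Pilanci. Sketching the Krylov
subspace: faster computation of the entire ridge regularization path.
\emph{J. Supercomput.}, 2023.
\bibitem[Wu and Fang(2026)]{WF26} W.~Wu and C.~Fang. Randomized matvec lower bounds for
simplex-based matrix games. arXiv:2610.02095.
\bibitem[Yamada and Yamada(2021)]{YY21} H.~Yamada and M.~Yamada. Dynamic Sasvi: strong
safe screening for norm-regularized least squares. arXiv:2102.04108.
\end{thebibliography}

\appendix
\section{Supplementary materials}

\subsection{Proof of Proposition~\ref{prop:acc}}\label{app:acc}

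Let $q=L/(L-1)\in(1,2]$ and
\[
\omega(d)=\|Bd\|^2+e^2L\gamma^2\|d\|_q^2 .
\]
The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex for $\|\cdot\|_q$
\citep{BCL94}. We have $q-1\ge1/L$ and
$\|d\|_q\le\|d\|_1\le p^{1/L}\|d\|_q\le e\|d\|_q$. Under \eqref{eq:sketch}, for all $z$
and $d$,
\begin{align}
\omega(z+d)-\omega(z)-\nabla\omega(z)^\top d&\ge\|Bd\|^2+\gamma^2\|d\|_1^2
\ge\tfrac12\|Xd\|^2,\label{eq:om1}\\
\omega(d)\le2\|Xd\|^2+(2+e^2L)\gamma^2\|d\|_1^2&\le2\|Xd\|^2+9\Gamma^2\|d\|_1^2 .
\label{eq:om2}
\end{align}

Write $f=\Phi-h$, $\alpha_l=l/2$ and $W_l=\sum_{i\le l}\alpha_i=l(l+1)/4$, so that
$\alpha_l^2\le W_l$. Start from $u_0=z_0=b$ and $\psi_0=\omega(\cdot-b)$. For
$l=1,\dots,\lceil t\rceil$, set
\begin{align*}
\bar u_l&=(W_{l-1}u_{l-1}+\alpha_lz_{l-1})/W_l,&
\phi_l&=f(\bar u_l)+\nabla f(\bar u_l)^\top(\cdot-\bar u_l)+h,\\
\psi_l&=\psi_{l-1}+\alpha_l\phi_l,\quad z_l=\argmin\psi_l,&
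u_l&=(W_{l-1}u_{l-1}+\alpha_lz_l)/W_l .
\end{align*}
Each $\psi_l$ is strongly convex, so the iterates are well defined for any $B$. Each
gradient costs two products. With two more we select $b^+$, the better of $b$ and
$u_{\lceil t\rceil}$.

Assume \eqref{eq:sketch}. We show by induction that $\psi_l(z_l)\ge W_l\Phi(u_l)$, which
is clear for $l=0$. The function $\phi_l$ is convex, $\phi_l\le\Phi$, and
$z_l-z_{l-1}=(W_l/\alpha_l)(u_l-\bar u_l)$. By \eqref{eq:om1} and the optimality of
$z_{l-1}$,
\begin{align*}
\psi_l(z_l)&\ge\psi_{l-1}(z_{l-1})+\tfrac12\|X(z_l-z_{l-1})\|^2+\alpha_l\phi_l(z_l)\\
&\ge W_{l-1}\phi_l(u_{l-1})+\alpha_l\phi_l(z_l)+\tfrac{W_l}{2}\|X(u_l-\bar u_l)\|^2\\
&\ge W_l\big(\phi_l(u_l)+\tfrac12\|X(u_l-\bar u_l)\|^2\big)=W_l\Phi(u_l).
\end{align*}
Since $\psi_l(z_l)\le\psi_l(b^*)\le\omega(b^*-b)+W_l\Phi(b^*)$, we get
$\Phi(b^+)-\Phi(b^*)\le4\omega(b^*-b)/t^2$. Finally,
$-\nabla f(b^*)\in\partial h(b^*)$ implies
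$\frac12\|X(b-b^*)\|^2\le\Phi(b)-\Phi(b^*)$. Together with \eqref{eq:om2}, this proves
\eqref{eq:acc}. \qed

\subsection{Learning the kernel of a Gaussian matrix}\label{app:kernel}

The unexplored block of an adaptively queried Gaussian matrix is still Gaussian. This
idea underlies the lower bound of \citet{BHSW20}, and Gaussian instances are also used
for matrix games by \citet{WF26}. We need a version that measures how much of a whole
kernel has been found.

\begin{proposition}\label{prop:kernel}
Let $A\in\R^{n_0\times(n_0-\ell)}$ have independent standard Gaussian entries, with
$1\le\ell<n_0$, and let $\Pi$ be the projector onto $\ker A^\top$. Consider a
deterministic procedure making at most $k'<n_0/2$ adaptive products with $A$ or
$A^\top$, and let $U$ be the span of the vectors it multiplies by $A^\top$. Then
\[
\E\tr(\Pi\,\Pi_U)\le\frac{k'\ell}{n_0-2k'} .
\]
\end{proposition}

\begin{proof}
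After each product $A^\top u$, we also reveal $A(A^\top u)$. At any given time, let $U$
and $Z$ be the spans of the vectors multiplied so far by $A^\top$ and by $A$, these
additional products included. Both have dimension at most $k'$, and $A^\top U\subset Z$.

Conditionally on the history, $\Pi_{U^\perp}A\Pi_{Z^\perp}$ has the law of
$\Pi_{U^\perp}G\Pi_{Z^\perp}$, with $G$ an independent standard Gaussian matrix. Indeed,
each product reveals at most one row or one column of this block, in an orthonormal basis
determined by the past, and the remaining entries are independent of it.

A vector $v$ lies in $\ker A^\top$ if and only if $v\in(AZ)^\perp$ and
$\Pi_{Z^\perp}A^\top v=0$. As $A^\top U\subset Z$, the second condition reads
$\Pi_{Z^\perp}A^\top\Pi_{U^\perp}v=0$. Put $V=\Pi_{U^\perp}\big((AZ)^\perp\big)$. This
subspace is determined by the history, has dimension at least $n_0-2k'$, and
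\[
V_0:=\Pi_{U^\perp}(\ker A^\top)=\{v\in V:\Pi_{Z^\perp}A^\top v=0\}.
\]
The conditional law of $V_0$ is thus invariant under the orthogonal group of $V$, and
$\dim V_0\le\ell$ almost surely. Hence the conditional mean of $\Pi_{V_0}$ is a multiple
of $\Pi_V$, with a factor at most $\ell/(n_0-2k')$.

Suppose that the next product adds to $U$ a unit vector $u\perp U$. This vector is
determined by the history. For every unit $v\in\ker A^\top$, we have
$u^\top v=u^\top\Pi_{U^\perp}v\le\|\Pi_{V_0}u\|$. Therefore $\tr(\Pi\,\Pi_U)$ increases by
$\|\Pi u\|^2\le\|\Pi_{V_0}u\|^2$, whose conditional mean is at most $\ell/(n_0-2k')$. Sum
over the products.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

The constant $c$ is taken small enough for the finitely many requirements below. We draw
$X$ at random, and show that for each fixed outcome of the randomness of the rule, with
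probability at least $0.9$ the design is admissible and the rule fails. The theorem then
follows by averaging. On inadmissible designs, the rule may behave arbitrarily within its
budget.

\paragraph{A curved path in a plane.}
Let $v_0=y/\|y\|$, let $v_1\perp v_0$ be a unit vector, and put $K=4\kappa/9\ge4$. For
$t\in[1/4,1/2]$ define
\[
\vartheta(t)=K\big((1+2t-t^2)v_0+tv_1\big),\qquad
a(t)=\frac{v_0-2(1-t)v_1}{K(1+t^2)},\qquad
M(t)=\frac{K^2t(1+t^2)}{2(1-t)} .
\]
Direct computation gives $1/K\le\|a(t)\|\le2/K$, $K^2/6\le M(t)\le K^2$, and
\begin{equation}\label{eq:plane}
a(t')^\top\vartheta(t)=1-\frac{(t-t')^2}{1+t'^2},\qquad
\vartheta(t)+M(t)a(t)=s(t)v_0,
\end{equation}
where $s(t)=K\big(1+2t-t^2+\frac{t}{2(1-t)}\big)$. We have $0<s'\le4K$,
$s(1/4)<3\kappa/4$ and $s(1/2)=\kappa$. So there are $t_1,\dots,t_N$ with
$s(t_i)v_0=y/\lambda_i$, and they are at least $200r/K$ apart. Write
$\vartheta_i,a_i,M_i$ for the values at $t_i$, and set
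\[
\zeta=50r/K^2,\qquad\eta=4K^2\zeta^2=10^4r^2/K^2 .
\]
For small $c$ we have $\eta\le1/4$. By \eqref{eq:plane},
\begin{equation}\label{eq:slack}
15/16\le a_l^\top\vartheta_i\le1-3\eta\qquad(l\ne i).
\end{equation}

\paragraph{The design.}
Let $\ell=225N$ and $n_0=\lfloor(\ell/(60\zeta))^{2/3}\rfloor$. The separation of the
$s_{\lambda_i}$ implies $N\le\kappa/r$, hence $N/k_*\le(r/\kappa)^{1/3}\le c^{1/3}$. For
small $c$, it follows that $k_*/20\le n_0\le k_*/16$, that $\ell\le n_0/2$, and that
$k'=k+N$ satisfies
\begin{equation}\label{eq:budget}
2k'<n_0,\qquad\frac{3600\,k'}{n_0-2k'}\le\frac1{400}.
\end{equation}
Identify with $\R^{n_0}$ a subspace $H$ of $\R^n$ orthogonal to $v_0$ and $v_1$, and fix
orthonormal vectors $f_1,\dots,f_N$ in $H$. Let $A$ and $\Pi$ be as in
Proposition~\ref{prop:kernel}, denote by $A_j$ the columns of $A$, and put
\[
\sigma=\frac1{6\sqrt{n_0}},\qquad
\tau=\zeta\sqrt{\frac{n_0}{\ell}}\le\frac{\sqrt\ell}{60\,n_0}.
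\]
For $i\in[N]$, \emph{block $i$} of the design consists of the columns
\[
a_i+\tau f_i\pm\sigma A_j,\qquad j\in[n_0-\ell].
\]
In case (b), we set $\delta=r/5$ and add, for each $i$, $k+1$ copies of
$(1-2\delta)a_i$, called the \emph{probes of index $i$}. In that case $\delta\le1/2$ and
$\eta\le\delta$ for small $c$. This uses at most $N(2n_0+k+1)\le p$ columns, and the
remaining ones are zero.

A product with $X$ or $X^\top$ can be computed from one product with $A$ or $A^\top$. For
$X^\top u$, the vector multiplied by $A^\top$ is $\Pi_Hu$. In case (a), we append the $N$
products $A^\top\Pi_H\theta_i$. Proposition~\ref{prop:kernel} applies to this procedure,
and we let $U\subset H$ be the resulting span.

\paragraph{A good event.}
The singular values of a standard Gaussian $d_1\times d_2$ matrix, with $d_1\ge d_2$, are
within $\sqrt{d_2}+t$ of $\sqrt{d_1}$ with probability at least $1-2e^{-t^2/2}$
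\citep{DS01}. Let $Q=[f_1,\dots,f_N]$. By rotation invariance, the singular values of
$\Pi Q$ have the law of those of $G_1(G^\top G)^{-1/2}$, where $G$ is a standard Gaussian
$n_0\times N$ matrix and $G_1$ consists of its first $\ell$ rows. Apply the bound to $G$,
$G_1$ and $A$ with $t=4\sqrt N$, noting that $5\sqrt N=\sqrt\ell/3$. With probability at
least $1-6e^{-8}\ge0.99$,
\begin{equation}\label{eq:good}
\|A\|_{\rm op}\le3\sqrt{n_0},\quad\text{and the singular values of $\Pi Q$ lie in }
\big[\tfrac12\sqrt{\ell/n_0},\,2\sqrt{\ell/n_0}\big].
\end{equation}
On this event $X$ is admissible, because $\|a_i\|\le1/2$, $a_i\perp H$ and
$\|\tau f_i\pm\sigma A_j\|\le3/4$. Moreover, on this event,
\[
\frac1N\sum_{i=1}^N\frac{\|\Pi_U\Pi f_i\|^2}{\|\Pi f_i\|^2}
\le\frac{4n_0}{N\ell}\,\|\Pi_U\Pi\|_F^2\,\|\Pi Q\|_{\rm op}^2
\le\frac{16}{N}\tr(\Pi\,\Pi_U).
\]
The right side has mean at most $1/400$, by Proposition~\ref{prop:kernel} and
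\eqref{eq:budget}. Next, let $A^+$ be the pseudo-inverse of $A$. The inverse Wishart
identity $\E(A^\top A)^{-1}=\mathrm{Id}/(\ell-1)$ and rotation invariance give
$\E\|A^+f_i\|^2\le1/(\ell-1)$. Draw $i$ uniformly in $[N]$ and apply Markov's inequality
twice. With probability at least $1-0.01-0.01-0.011>0.9$, the event \eqref{eq:good} holds
and there is an index $i$ with
\begin{equation}\label{eq:index}
\|\Pi_U\Pi f_i\|\le\tfrac12\|\Pi f_i\|,\qquad\|A^+f_i\|\le10/\sqrt\ell .
\end{equation}
We fix such an outcome and such an index.

\paragraph{The dual solution at $\lambda_i$.}
For $l\in[N]$, put $h_l=\tau\Pi f_l$, so that $\zeta/2\le\|h_l\|\le2\zeta\le1/K$. Define
\[
M'=\frac{M_i\|a_i\|^2}{\|a_i\|^2+\|h_i\|^2}\in\Big[\frac{K^2}{12},K^2\Big],\qquad
\theta^*=\frac{y}{\lambda_i}-M'(a_i+h_i)=\vartheta_i+(M_i-M')a_i-M'h_i .
\]
We check that $\theta^*=\tth{\lambda_i}$. Since $A^\top h_i=0$, all columns of block $l$
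have the same inner product with $\theta^*$, namely $(a_l+h_l)^\top\theta^*$. We have
\[
(M_i-M')\|a_i\|^2=M'\|h_i\|^2\le\eta .
\]
For $l=i$, this gives $(a_i+h_i)^\top\theta^*=1$ and $1\le a_i^\top\theta^*\le1+\eta$. For
$l\ne i$, using $\|a_l\|\le2\|a_i\|$, it gives
$|a_l^\top\theta^*-a_l^\top\vartheta_i|\le2\eta$. Also $|h_l^\top\theta^*|\le\eta$. By
\eqref{eq:slack}, both $a_l^\top\theta^*$ and $(a_l+h_l)^\top\theta^*$ then lie in $[0,1]$.
In case (b), the probes of index $i$ satisfy
\begin{equation}\label{eq:probe}
1-2\delta\le x_j^\top\theta^*\le(1-2\delta)(1+\eta)\le1-\delta .
\end{equation}
Thus $\theta^*\in\dual$, and the constraints of block $i$ are active. Furthermore
$h_i=\tau f_i-\sigma Az$ with $z=(\tau/\sigma)A^+f_i$, and by \eqref{eq:index},
\[
\|z\|_1\le\frac{\sqrt\ell}{60n_0}\cdot6\sqrt{n_0}\cdot\sqrt{n_0}\cdot\frac{10}{\sqrt\ell}=1 .
\]
So $a_i+h_i$ is a convex combination of the columns of block $i$, and
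$y/\lambda_i-\theta^*$ is a nonnegative combination of them. These are the conditions
\eqref{eq:kkt}, hence $\theta^*=\tth{\lambda_i}$. The same argument shows that $\theta^*$
remains the dual solution when the probes of index $i$ are deleted. Finally, by
\eqref{eq:index},
\begin{equation}\label{eq:far}
\dist(\Pi_H\theta^*,U)\ge\tfrac12M'\|h_i\|\ge K^2\zeta/48>r .
\end{equation}

\paragraph{Proof of (a).}
Since $\Pi_H\theta_i\in U$, inequality \eqref{eq:far} gives
$\|\theta_i-\tth{\lambda_i}\|>r$.

\paragraph{Proof of (b).}
By \eqref{eq:probe}, the probes of index $i$ have margin at least $\delta$ at $\lambda_i$.
Suppose that the rule discards them all at $\lambda_i$. We perturb $X$ in a direction that
the rule has not seen, as in the resisting oracles of \citet{NY83} and \citet{KS24}. By
\eqref{eq:far}, there is a unit vector $v\in H$ with $v\perp U$ and $v^\top\theta^*>r$.
There are $k+1$ probes of index $i$, so some $\chi\in\R^p$ supported on them is orthogonal
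to all vectors that the rule multiplied by $X$, and satisfies $\|\chi\|_\infty=\chi_j=1$
for some $j$.

The design $X'=X+\frac12v\chi^\top$ is admissible and gives the same answer as $X$ to every
product made. The rule therefore discards the same probes on $X'$. As the rule is safe, the
solutions for $X'$ at $\lambda_i$ vanish on these probes. They thus solve the problem with
these probes deleted, which is the same for $X$ and $X'$. By \eqref{eq:kkt}, the dual
solution for $X'$ is $\theta^*$. But column $j$ of $X'$ has an inner product with
$\theta^*$ larger than $1-2\delta+r/2>1$, so $\theta^*$ is not feasible for $X'$. This
contradiction shows that the rule keeps a probe of index $i$. \qed

\end{document}
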